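# Quantum wiretap channel with a non-uniform random number of unknown distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Hayashi's single-shot theorem for the quantum wiretap channel, the code is chosen after the distribution of the auxiliary random number. We show that one code can serve all distributions at once. We assume a finite classical-quantum channel and a uniform message that is independent of the random number. The code satisfies the known sandwiched Rényi random coding bounds, up to absolute constants and one additional term. For $\mathsf M$ messages and an entropy deficiency of $\Delta$ nats, this term is $O((\Delta+1)/\mathsf M)$ in mutual information, and its square root in trace norm. For memoryless channels, it is necessary up to a constant at rates above a threshold, which is zero when the eavesdropper's output states are distinct. At such rates we also give a multi-letter characterization of the optimal worst-case trace-norm leakage over a min-entropy class, up to constant factors in leakage and error probability.

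## I. Introduction

A wiretap code hides Alice's message from Eve by mixing it with an auxiliary random number [1]–[3]. Since physical generators are biased, Hayashi [4, Theorem 1] allowed this number to have any distribution $P$ on $\{1,\dots,\mathsf L\}$. For a given $P$, he obtained a code with bounds on Bob's error probability and on Eve's information, in both mutual information and trace norm.

The estimates behind all three bounds have since been sharpened. Cheng and Liu [5] proved the Gallager-type bound for the error probability. Cheng, Gao, Hirche, Huang and Liu [6] gave a dimension-free relative entropy bound for a non-uniform random number. For a uniform one, Cheng and Gao [7] gave a trace-norm bound whose exponent is exact for independent codewords [8].

In these results the distribution is fixed before the code is drawn. The same holds in the classical studies [9]–[12] of limited or biased randomness. In particular, the multiplex codes of Hayashi and Matsumoto [12] are universal in the channel but not in the source. In practice, however, one can often certify only a lower bound on the entropy of a generator.

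We exchange the two quantifiers. A special case of our main result, Theorem 2, is the following. For a fixed $s\in(0,1]$ and a uniform message with $\mathsf M$ values, independent of the random number, one code satisfies

$$I(M;E)\le \frac{400}{s}\,e^{s(\tilde I^\downarrow_s(X;E)-H_{1+s}(P))}+\frac{8(\log\mathsf L-H(P)+7)}{\mathsf M}\quad\text{for every }P. \tag{1}$$

Here $\tilde I_s^\downarrow$ is a sandwiched Rényi information. The same code obeys the bounds of [5] and [7] up to constants, with a corresponding additional term in the latter. Theorem 2 also removes $\mathsf L$ from the error bound, and it implements noisy preprocessing without further randomness.

Theorem 3 gives a converse for memoryless channels above a threshold rate $C_0$. It shows that no reliable code can reduce the last term of (1) by more than a constant factor on a min-entropy class. It also shows that sampling codewords independently from an ideal encoder is optimal in trace norm, up to constants, and that the guarantee for all message distributions in [4, Corollary 1] has no universal analogue above $C_0$. We claim no new exponent for a known distribution.

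Several ideas come from other subjects. Using the entropy of the message to compensate for bad randomness is the principle of hedged encryption [13]. The order of our additional term matches the optimal seed length of extractors. One part of our converse adapts the lower bound of Radhakrishnan and Ta-Shma [14], and another adapts the impossibility argument of Dodis et al. [15]. Union bounds over flat distributions [16] and concentration for soft covering [17] are standard. To treat all distributions and relative entropy, we use regularized potentials from online learning, whose link with martingale inequalities is developed in [18].

Section II fixes the notation. Section III converts any ideal encoder into a universal one, and Section IV derives the coding theorem. Section V proves the converse, and Section VI gives an example. The lemmas are proved in the appendices.

## II. Information quantities

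### A. Notation and known bounds

All alphabets and dimensions are finite, and logarithms are natural. The channels to Bob and Eve are $x\mapsto W_{B|x}$ and $x\mapsto W_x$, for $x\in\mathcal X$. We write $W\circ P_X=\sum_xP_X(x)W_x$ and $H_{1+s}(P)=-\frac1s\log\sum_lP(l)^{1+s}$.

For $s\in(0,1]$ and $A,\sigma\ge0$ with $\operatorname{supp}A\subset\operatorname{supp}\sigma$, put

$$Q_s(A\|\sigma)=\operatorname{Tr}\big(\sigma^{-\frac{s}{2(1+s)}}A\,\sigma^{-\frac{s}{2(1+s)}}\big)^{1+s}.$$

If the support condition fails, put $Q_s=\infty$. This function is convex in $A$, non-increasing in $\sigma$ and multiplicative under tensor products. It does not increase under measurements, and it is at least $1$ for two states [19]. Define

$$\tilde I_s^\downarrow(X;E)=\frac1s\log\sum_xP_X(x)Q_s(W_x\|W\circ P_X),\qquad \tilde I_s(X;E)=\min_\omega\frac1s\log\sum_xP_X(x)Q_s(W_x\|\omega),$$

where $\omega$ runs over states. Both quantities are continuous in $s$ and tend to $I(X;E)$ as $s\to0$.

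For a joint distribution $P_{VX}$, put $W_v=W\circ P_{X|V=v}$, and define $W_{B|v}$ in the same way. Let

$$E_0(r)=-\log\operatorname{Tr}\Big(\sum_vP_V(v)W_{B|v}^{1/(1+r)}\Big)^{1+r},$$

$$\alpha(\mathsf K)=\inf_{0<r\le1}\frac1r\,e^{r(\tilde I_r^\downarrow(V;E)-\log\mathsf K)},\qquad \beta(\mathsf K)=\inf_{0<r<1}e^{\frac r{1+r}(\tilde I_r(V;E)-\log\mathsf K)}.$$

We use the trace inequality [6, Theorem 1]

$$\operatorname{Tr}A\big(\log(A+\sigma)-\log\sigma\big)\le\frac1sQ_s(A\|\sigma) \tag{2}$$

and the following random coding bounds.

**Proposition 1** ([5, Theorem 3.2], [6, Proposition 3.1], [7, Theorem 1]). *Let $v_1,\dots,v_{\mathsf K}$ be drawn independently from $P_V$. For each $r\in[0,1]$, Bob has a decoder whose expected average error probability is at most $1.102\,\mathsf K^re^{-E_0(r)}$. Moreover, $\hat W=\frac1{\mathsf K}\sum_kW_{v_k}$ satisfies*

$$\mathrm E\,D(\hat W\|W\circ P_X)\le\alpha(\mathsf K),\qquad \mathrm E\,\|\hat W-W\circ P_X\|_1\le2\beta(\mathsf K).$$

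### B. Security criteria

The message is uniform on $\mathcal M=\{1,\dots,\mathsf M\}$, and $\mathrm E_m$ denotes the average over it. An *ideal code* consists of distributions $\Gamma_m$ on $\mathcal X$ and a POVM $\{\mathcal D_m\}$. With $\bar W_m=W\circ\Gamma_m$ and $\bar W=\mathrm E_m\bar W_m$, its performance is measured by

$$\epsilon(\Gamma)=\mathrm E_m\operatorname{Tr}(W_B\circ\Gamma_m)(\mathbf 1-\mathcal D_m),\quad I(\Gamma)=\mathrm E_mD(\bar W_m\|\bar W),\quad d_1(\Gamma)=\mathrm E_m\|\bar W_m-\bar W\|_1.$$

These are the criteria of [4, Theorem 1]. Every state $\sigma$ satisfies

$$I(\Gamma)\le\mathrm E_mD(\bar W_m\|\sigma),\qquad d_1(\Gamma)\le2\,\mathrm E_m\|\bar W_m-\sigma\|_1. \tag{3}$$

Alice's only randomness is a variable $L\in\mathcal L=\{1,\dots,\mathsf L\}$ with distribution $P$, independent of the message. Her *encoder* is a map $f:\mathcal M\times\mathcal L\to\mathcal X$. Taking $\Gamma_m$ to be the law of $f(m,L)$ defines $\epsilon(f,P)$, $I(f,P)$ and $d_1(f,P)$. Finally, put

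$$\Delta(P)=\log\mathsf L-H(P),\qquad\theta(P)=\frac{8(\Delta(P)+7)}{\mathsf M}.$$

## III. Channel resolvability for all distributions at once

### A. Dyadic weights

We first express every distribution as an average over a finite family. Let $J=\lceil\log_2\mathsf L\rceil$. A *weight* is a vector $w=(w_l)_{l\in\mathcal L}$ with entries in $\{0\}\cup\{2^{-j}:0\le j\le J\}$.

Given $P$, let $u_l$ be the smallest nonzero allowed value that is at least $P(l)$. Then $u_l\le\max\{2P(l),1/\mathsf L\}$. Put $w_l=u_l$ with probability $P(l)/u_l$, and $w_l=0$ otherwise. We write $\mathrm E_w$ for the expectation over this rounding. Since $H_{1+s}(P)\le\log\mathsf L$,

$$\mathrm E_ww_l=P(l),\qquad \mathrm E_w\sum_lw_l^{1+s}=\sum_lP(l)u_l^s\le3e^{-sH_{1+s}(P)}. \tag{4}$$

Let $(F_l)_{l\in\mathcal L}$ be independent copies of a random variable $F$ with finitely many values. Order the support of $w$ by decreasing weight, breaking ties by the order of $\mathcal L$. The *history* $h_l(w)$ is the list of the pairs $(w_{l'},F_{l'})$ with $l'$ before $l$. A *score* is a real function $\zeta(h,F)$ such that $\mathrm E_Fe^{\zeta(h,F)}\le1$ for each fixed history $h$.

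**Lemma 1.** *Let $\zeta_0,\dots,\zeta_J$ be scores. With probability at least $3/4$ over $(F_l)$, the inequality*

$$\mathrm E_w\sum_{l:w_l>0}w_l\,\zeta_k(h_l(w),F_l)\le2\Delta(P)+10 \tag{5}$$

*holds simultaneously for all $P$ and all $k\in\{0,\dots,J\}$ with $\max_lP(l)\le2^{-k}$.*

### B. Two potentials

The next two lemmas bound the security criteria by sums to which Lemma 1 applies. In each lemma, all operators act on the support of the reference state.

**Lemma 2.** *Let $\sigma$ be a state. For $A\ge0$, put*

$$\tau_A=\frac{\sigma+A}{1+\operatorname{Tr}A},\qquad\Phi(A)=\operatorname{Tr}(\sigma+A)(\log\tau_A-\log\sigma).$$

*Then $\Phi$ is convex and $\Phi(0)=0$. For $A'\ge0$, a state $\rho$, $s\in(0,1]$ and a distribution $P_X$ with $\operatorname{supp}(W\circ P_X)\subset\operatorname{supp}\sigma$,*

$$\Phi(A+A')\le\Phi(A)+\operatorname{Tr}A'(\log\tau_A-\log\sigma)+\tfrac1sQ_s(A'\|\sigma), \tag{6}$$

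$$D(\rho\|\sigma)\le4\Phi(\rho), \tag{7}$$

$$\sum_xP_X(x)\exp\operatorname{Tr}W_x\big(\log\tau_A-\log(W\circ P_X)\big)\le1. \tag{8}$$

**Lemma 3.** *Let $\omega$ be a state and $\eta>0$. For Hermitian $A$, put*

$$\Psi(A)=\max_{-\mathbf 1\le T\le\mathbf 1}\{\operatorname{Tr}AT-\eta\operatorname{Tr}\omega T^2\},$$

*and let $T_A$ be the maximizer. Then $\Psi$ is convex, $\Psi(0)=0$ and $\|A\|_1\le\Psi(A)+\eta$. For states $\rho,\rho'$, a number $w\ge0$ and $t\in(0,1]$,*

$$\Psi(A+w(\rho-\rho'))\le\Psi(A)+w\operatorname{Tr}T_A(\rho-\rho')+2\eta^{-t}w^{1+t}\big(Q_t(\rho\|\omega)+Q_t(\rho'\|\omega)\big). \tag{9}$$

### C. From an ideal code to a universal encoder

**Theorem 1.** *Let $(\Gamma,\mathcal D)$ be an ideal code and $s,t\in(0,1]$. Let $\sigma,\omega$ be states whose supports contain that of $\bar W$, and put*

$$\kappa=\mathrm E_mD(\bar W_m\|\sigma),\quad a=\mathrm E_m\sum_x\Gamma_m(x)Q_s(W_x\|\sigma),\quad b=\mathrm E_m\sum_x\Gamma_m(x)Q_t(W_x\|\omega).$$

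*For each $\mathsf L$ there is an encoder $f$ such that, with the same decoder, every $P$ on $\mathcal L$ satisfies*

$$\epsilon(f,P)\le5\epsilon(\Gamma), \tag{10}$$

$$I(f,P)\le20\kappa+\frac{60}s\,a\,e^{-sH_{1+s}(P)}+\theta(P), \tag{11}$$

$$d_1(f,P)\le d_1(\Gamma)+76\big(b\,e^{-tH_{1+t}(P)}\big)^{\frac1{1+t}}+2\sqrt{\theta(P)}. \tag{12}$$

**Proof.** *Construction.* A *column* is a vector $F=(F(m))_m\in\mathcal X^{\mathsf M}$. Give it the product law $\prod_m\Gamma_m$, and put

$$\ell(F)=\sum_m\operatorname{Tr}W_{F(m)}(\log\bar W_m-\log\sigma).$$

Then $\mathrm E\ell=\mathsf M\kappa$, and (8) with $A=0$ gives $\mathrm Ee^{-\ell}\le1$. Hence the non-negative variable $\ell+e^{-\ell}-1$ has mean at most $\mathsf M\kappa$. By Markov's inequality, each of the four conditions

$$\begin{aligned}&\mathrm E_m\operatorname{Tr}W_{B|F(m)}(\mathbf 1-\mathcal D_m)\le5\epsilon(\Gamma),&&\ell(F)\le5\mathsf M\kappa+1,\\&\mathrm E_mQ_s(W_{F(m)}\|\sigma)\le5a,&&\mathrm E_mQ_t(W_{F(m)}\|\omega)\le5b\end{aligned} \tag{13}$$

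fails with probability at most $1/5$. Draw the columns $F_l$ independently from the product law conditioned on (13), and set $f(m,l)=F_l(m)$. The conditioned law is at most five times the product law. The first condition in (13) gives (10).

*Scores.* For a history $h$, let

$$A_m=\sum_{(w',F')\in h}w'W_{F'(m)},\qquad A_m'=\sum_{(w',F')\in h}w'(W_{F'(m)}-\bar W_m).$$

Define

$$Z(h,F)=\sum_m\operatorname{Tr}W_{F(m)}(\log\tau_{A_m}-\log\bar W_m),\qquad Y_k(h,F)=\sum_m\operatorname{Tr}T_{A'_m}(W_{F(m)}-\bar W_m),$$

where $Y_k$ uses Lemma 3 with $\eta=2^{-k}$.

Under the product law, (8) gives $\mathrm Ee^Z\le1$. The summands of $Y_k$ are independent and centred, and each lies in an interval of length two. Hoeffding's lemma therefore gives $\mathrm Ee^{\lambda Y_k}\le e^{\lambda^2\mathsf M/2}$. Averaging over a centred Gaussian $\lambda$ of variance $1/(2\mathsf M)$ yields $\mathrm Ee^{Y_k^2/(4\mathsf M)}\le\sqrt2$.

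Since $5\sqrt2<e^2$, both $Z-2$ and $Y_k^2/(4\mathsf M)-2$ are scores for the conditioned law. Apply Lemma 1 once with $\zeta_k=Z-2$ and once with $\zeta_k=Y_k^2/(4\mathsf M)-2$. Fix columns for which both conclusions hold. The encoder is now fixed. Let $P$ be arbitrary, and put $\rho_m=\sum_lP(l)W_{f(m,l)}$.

*Mutual information.* Adding the terms of a weight $w$ in their order and using (6), we get

$$\sum_m\Phi\Big(\sum_lw_lW_{f(m,l)}\Big)\le\sum_lw_l\big[Z(h_l(w),F_l)+\ell(F_l)\big]+\frac1s\sum_lw_l^{1+s}\sum_mQ_s(W_{f(m,l)}\|\sigma).$$

Take $\mathrm E_w$. Convexity of $\Phi$, together with (4), (13) and (5) for $k=0$, gives

$$\sum_m\Phi(\rho_m)\le2\Delta(P)+13+5\mathsf M\kappa+\frac{15}s\,\mathsf Ma\,e^{-sH_{1+s}(P)}.$$

Now (3) and (7) give (11).

*Trace norm.* Put $\eta_*=(be^{-tH_{1+t}(P)})^{1/(1+t)}$. We may assume $\eta_*\le1$, since $d_1\le2$. As $b\ge1$, we have $\eta_*\ge\max_lP(l)\ge2^{-J}$. Choose $k\in\{0,\dots,J\}$ such that $\eta=2^{-k}$ satisfies $\eta_*\le\eta<2\eta_*$.

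Convexity gives $\mathrm E_mQ_t(\bar W_m\|\omega)\le b$. Thus (9) and (13) imply

$$\sum_m\Psi\Big(\sum_lw_l(W_{f(m,l)}-\bar W_m)\Big)\le\sum_lw_lY_k(h_l(w),F_l)+12\,\mathsf Mb\,\eta^{-t}\sum_lw_l^{1+t}.$$

Since $\mathrm E_w\sum_lw_l=1$, the Cauchy–Schwarz inequality and (5) give

$$\mathrm E_w\sum_lw_lY_k\le\Big(\mathrm E_w\sum_lw_lY_k^2\Big)^{1/2}\le\sqrt{4\mathsf M(2\Delta(P)+12)}\le\mathsf M\sqrt{\theta(P)}.$$

By (4) and the convexity of $\Psi$,

$$\mathrm E_m\|\rho_m-\bar W_m\|_1\le\eta+36\eta^{-t}\eta_*^{1+t}+\sqrt{\theta(P)}\le38\eta_*+\sqrt{\theta(P)}.$$

Finally, the triangle inequality gives

$$d_1(f,P)\le d_1(\Gamma)+2\,\mathrm E_m\|\rho_m-\bar W_m\|_1, \tag{14}$$

which proves (12). ∎

**Remark 1.** If $P$ is given before $f$, the bounds hold with $\theta$ replaced by $0$. To see this, omit the conditioning and iterate (6) and (9) with $w=P$ and $\eta=\eta_*$. Since $\mathrm EZ\le0$ and $\mathrm EY=0$, the means of $\epsilon(f,P)$, $I(f,P)$ and $\mathrm E_m\|\rho_m-\bar W_m\|_1$ are at most $\epsilon(\Gamma)$, $4\kappa+4ae^{-sH_{1+s}(P)}/s$ and $5\eta_*$. Some encoder meets all three bounds within a factor of three.

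## IV. Quantum wiretap channel with an unknown distribution

### A. Single-shot bounds

**Theorem 2.** *Fix a distribution $P_{VX}$, positive integers $\mathsf M,\mathsf K,\mathsf L$, and $s,t\in(0,1]$. There are an encoder $f:\mathcal M\times\mathcal L\to\mathcal X$ and a decoder such that every distribution $P$ on $\mathcal L$ satisfies*

$$\epsilon(f,P)\le28\min_{0\le r\le1}(\mathsf{MK})^re^{-E_0(r)},$$

$$I(f,P)\le100\,\alpha(\mathsf K)+\frac{300}s\,e^{s(\tilde I^\downarrow_s(X;E)-H_{1+s}(P))}+\theta(P),$$

$$d_1(f,P)\le20\,\beta(\mathsf K)+380\,e^{\frac t{1+t}(\tilde I_t(X;E)-H_{1+t}(P))}+2\sqrt{\theta(P)}.$$

**Proof.** Draw $\mathsf{MK}$ independent codewords $v_{m,k}$ from $P_V$, and put $\Gamma_m=\frac1{\mathsf K}\sum_kP_{X|V=v_{m,k}}$. Bob decodes $(m,k)$ as in Proposition 1 and keeps $m$. Let $\sigma=W\circ P_X$, and let $\omega$ attain $\tilde I_t(X;E)$.

By Proposition 1 and (3), the means of $\epsilon(\Gamma)$, $\kappa$, $d_1(\Gamma)$, $a$ and $b$ are at most

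$$1.102\min_r(\mathsf{MK})^re^{-E_0(r)},\quad\alpha(\mathsf K),\quad4\beta(\mathsf K),\quad e^{s\tilde I_s^\downarrow(X;E)},\quad e^{t\tilde I_t(X;E)},$$

respectively. Divide each variable by its bound and add the five ratios. The sum has mean at most five, so for some codebook every ratio is at most five. Apply Theorem 1 to that codebook. ∎

The choice $V=X$ and $\mathsf K=\mathsf L$ gives (1).

**Remark 2.** Suppose that Eve also holds a classical variable $U$, with $(L,U)$ independent of the message. Her information is then the average of $I(f,P_{L|U=u})$ over $u$, and likewise for $d_1$. So the same code handles all such side information, without knowledge of the joint distribution.

### B. Asymptotic analysis

For $n$ memoryless uses of the channel, define

$$e_I^X(R)=\sup_{0<s\le1}s\big(R-\tilde I_s^\downarrow(X;E)\big),\qquad e_d^X(R)=\sup_{0<t\le1}\frac t{1+t}\big(R-\tilde I_t(X;E)\big),$$

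and define $e_I^V$ and $e_d^V$ with $V$ in place of $X$. Throughout, $\mathsf M_n=\lceil e^{nR_M}\rceil$ with $R_M>0$.

**Corollary 1.** *Assume $R>I(X;E)$, $R_K>I(V;E)$ and $\log\mathsf L_n=e^{o(n)}$. One sequence of codes attains, uniformly over all $P$ on $\{1,\dots,\mathsf L_n\}$ with $H_2(P)\ge nR$, the exponents*

$$\max_{0\le r\le1}\{E_0(r)-r(R_M+R_K)\},\quad\min\{e_I^V(R_K),e_I^X(R),R_M\},\quad\min\{e_d^V(R_K),e_d^X(R),R_M/2\}$$

*for $\epsilon$, $I$ and $d_1$, respectively. All three are positive when $R_M+R_K<I(V;B)$.*

**Proof.** Apply Theorem 2 to $P_{VX}^n$, with $\mathsf K=\lceil e^{nR_K}\rceil$ and the maximizing $s$ and $t$. The quantities $E_0$ and $\tilde I_s^\downarrow$ are additive, and $\tilde I_t$ is subadditive. Also $H_{1+s}\ge H_2$, $\theta(P)\le e^{-nR_M+o(n)}$ and $E_0'(0)=I(V;B)$. ∎

### C. Comparison

Take $V=X$ and $R_K=R$. If $R_M\ge e_I^X(R)$ and $R_M\ge2e_d^X(R)$, one code attains the exponents of [5]–[7] on the whole class $\{H_2\ge nR\}$. The two secrecy exponents are then at least those of [4], because sandwiched divergences do not exceed Petz divergences and $t/(1+t)\ge t/2$. In addition, the error bound in [4] charges Bob for $\log\mathsf L_n$ nats of randomness, whereas ours charges him for $nR$.

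One could instead use the message as the seed of a strong extractor and then apply an ordinary wiretap code. That method is enough for achievable rates. However, extraction with error $\delta$ loses $2\log(1/\delta)-O(1)$ nats of entropy [14]. The composed trace-norm bound then has exponent at most

$$\max_{R'\le R}\min\{e_d^X(R'),(R-R')/2\},$$

which is strictly smaller than $e_d^X(R)$ whenever the latter is positive.

## V. Converse and optimality

In this section the channel is used $n$ times without memory, and $W_{f(m,l)}$ denotes the corresponding product state. Call two input letters equivalent if they give Eve the same state. Let $C_0$ be the largest $I(X;B)$ over distributions supported on one equivalence class. Rates below $C_0$ need no randomness at all. If the states $W_x$ are distinct, then $C_0=0$.

For positive integers $\mathsf S$ and $\mathsf L\ge3\mathsf S$, put

$$\mathcal P=\{P:\max_lP(l)\le1/\mathsf S\},\qquad\Delta=\log(\mathsf L/\mathsf S).$$

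Let $d^*(\epsilon)$ be the infimum of $\max_{P\in\mathcal P}d_1(f,P)$ over encoders and decoders with $\max_{P\in\mathcal P}\epsilon(f,P)\le\epsilon$. Define $I^*(\epsilon)$ in the same way. An empty infimum is $\infty$.

For an ideal code, define its covering error by

$$\operatorname{cov}(\Gamma)=\mathrm E_m\mathrm E\Big\|\frac1{\mathsf S}\sum_{j=1}^{\mathsf S}W_{X_j}-\bar W_m\Big\|_1,$$

where the $X_j$ are drawn independently from $\Gamma_m$. Put

$$G(\epsilon)=\inf_{(\Gamma,\mathcal D):\,\epsilon(\Gamma)\le\epsilon}\{d_1(\Gamma)+\operatorname{cov}(\Gamma)\}+\min\{1,\sqrt{\Delta/\mathsf M}\}.$$

**Theorem 3.** *For each $\gamma>0$ there is $c>0$, depending only on Eve's single-letter channel and on $\gamma$, with the following property. If $\mathsf L\ge3\mathsf S$ and*

$$(1-\epsilon)\log\mathsf M-\log2\ge n(C_0+\gamma), \tag{15}$$

*then*

$$c\,G(\epsilon)\le d^*(\epsilon)\le5\,G(\epsilon/2),\qquad I^*(\epsilon)\ge\frac{c^2}2\min\Big\{1,\frac\Delta{\mathsf M}\Big\}.$$

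*Moreover, for every code with error at most $\epsilon$ on $\mathcal P$, there are $P\in\mathcal P$ and two messages whose states at Eve differ by at least $c$ in trace norm.*

**Proof.** We use McDiarmid's inequality [20], and symmetrization, the contraction principle and the Khintchine and Paley–Zygmund inequalities [21]. The symbols $\xi_j$ denote independent uniform signs.

*Step 1: the upper bound.* Take an ideal code with $\epsilon(\Gamma)\le\epsilon/2$. Draw independent columns from $\prod_m\Gamma_m$, conditioned on having average error at most $\epsilon$. This event has probability at least $1/2$.

Let $P$ be uniform on a fixed set of size $\mathsf S$. Without the conditioning, $\mathrm E_m\|\rho_m-\bar W_m\|_1$ has mean $\operatorname{cov}(\Gamma)$. It depends on $\mathsf{MS}$ independent variables, each of which changes it by at most $2/(\mathsf{MS})$. So it exceeds its mean by $\sqrt{2(\Delta+2)/\mathsf M}$ with probability at most $e^{-\mathsf S(\Delta+2)}$.

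Conditioning multiplies this probability by at most $2^{\mathsf S}$, and there are at most $e^{\mathsf S(\Delta+1)}$ sets. Hence some encoder avoids all these events. Every $P\in\mathcal P$ is a mixture of such uniform distributions, so (14) gives

$$d_1(f,P)\le d_1(\Gamma)+2\operatorname{cov}(\Gamma)+2\sqrt{2(\Delta+2)/\mathsf M}.$$

The upper bound follows because $\Delta\ge1$ and $d_1\le2$.

*Step 2: preparation for the lower bound.* Fix a code with error at most $\epsilon$ on $\mathcal P$, and put $\delta=2\max_{P\in\mathcal P}d_1(f,P)$. Let $\mathcal L'$ be the set of $l$ for which the error given $L=l$ is at most $\epsilon$. Its complement has fewer than $\mathsf S$ elements, so $|\mathcal L'|\ge2\mathsf L/3$. Let $\Gamma_m$ be the law of $f(m,L)$ for $L$ uniform on $\mathcal L'$. Then $\epsilon(\Gamma)\le\epsilon$ and $d_1(\Gamma)\le\delta$.

The seminorm

$$N(z)=\mathrm E_{m,m'}\Big\|\sum_lz_l(W_{f(m,l)}-W_{f(m',l)})\Big\|_1$$

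is at most $\delta$ on $\mathcal P$. Thus the indicator $\chi_A$ of a set $A$ satisfies $N(\chi_A)\le\delta|A|$ when $|A|\ge\mathsf S$. For a smaller set, write $\chi_A=\chi_{A\cup A'}-\chi_{A'}$, where $A'$ has size $\mathsf S$ and is disjoint from $A$. In either case,

$$N(\chi_A)\le3\delta\max\{|A|,\mathsf S\}. \tag{16}$$

Choose $0\le T\le\mathbf 1$ such that $y(x)=\operatorname{Tr}TW_x$ takes different values on inequivalent letters. A generic $T$ has this property.

Fix $l\in\mathcal L'$, and let $X_i=f_i(M,l)$ be the $i$th letter sent. By Fano's inequality, the Holevo bound and subadditivity, the left side of (15) is at most

$$\sum_iI(X_i;B_i)\le\sum_iH(y(X_i))+nC_0.$$

So $\mathrm E_iH(y(X_i))\ge\gamma$ for uniform $i$. In particular, $y$ takes at least two values. Let $g>0$ be the least gap between them.

For a distribution $q$ on at most $|\mathcal X|$ points, the inequality $\log(1/z)\le(1-z)/\sqrt z$ on $(0,1]$ and the Cauchy–Schwarz inequality give

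$$H(q)^2\le|\mathcal X|\Big(1-\sum_jq_j^2\Big)\le2|\mathcal X|(1-\max_jq_j).$$

Consequently, for every $m$ and every $l\in\mathcal L'$,

$$\pi_{m,l}:=\Pr_{i,m'}\big[y(f_i(m',l))\ne y(f_i(m,l))\big]\ge\mu:=\frac{\gamma^2}{2|\mathcal X|}. \tag{17}$$

*Step 3: the term $\sqrt{\Delta/\mathsf M}$.* Let $l$ be uniform on $\mathcal L'$. By (17), there is a position $i$ such that

$$v_l(m)=y(f_i(m,l))-\mathrm E_{m'}y(f_i(m',l))$$

satisfies $\mathrm E_{l,m}v_l(m)^2\ge\nu:=g^2\mu/2$. Note that $|v_l(m)|\le1$. Put $\Sigma_l=\mathrm E_m\xi_mv_l(m)$. For every choice of signs, $|\sum_lz_l\Sigma_l|\le N(z)$.

Splitting $\mathcal L'$ according to the sign of $\Sigma_l$ and using (16), we get $\mathrm E_l|\Sigma_l|\le6\delta$. Khintchine's inequality gives $\mathrm E_{l,\xi}|\Sigma_l|\ge\nu/\sqrt{2\mathsf M}$. Hence

$$\delta\ge\frac\nu{12}\sqrt{k/\mathsf M} \tag{18}$$

holds for $k=1$.

We show that (18) also holds for each positive integer $k$ with

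$$k\le\nu\mathsf M/4,\qquad3k\le\Delta-\log(3/\nu).$$

A fraction at least $\nu/2$ of the values $l$ have $\mathrm E_mv_l(m)^2\ge\nu/2$. For such an $l$, at least $\nu\mathsf M/4$ messages have $v_l(m)^2\ge\nu/4$. Partition $\mathcal M$ into $k$ blocks, each containing at least $\nu\mathsf M/(8k)$ of these messages.

The contribution of each block to $\Sigma_l$ is symmetric and has variance at least $\nu^2/(32k\mathsf M)$. Its fourth moment is at most three times its squared variance. By the Paley–Zygmund inequality, it is at least half its standard deviation with probability at least $3/32>e^{-3}$. The blocks are independent, so

$$\Pr_{l,\xi}\Big[\Sigma_l>\frac\nu{12}\sqrt{k/\mathsf M}\Big]\ge\frac\nu2e^{-3k}\ge\frac32e^{-\Delta}\ge\frac{\mathsf S}{|\mathcal L'|}.$$

For some signs, therefore, at least $\mathsf S$ values of $l$ exceed this threshold. The uniform distribution on them lies in $\mathcal P$, which proves (18).

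Take the largest allowed $k$, or $k=1$ if there is none. This gives $\delta\ge c_1\min\{1,\sqrt{\Delta/\mathsf M}\}$, where $c_1>0$ depends only on $\nu$.

*Step 4: the covering error.* Fix $m$ and a set $A\subset\mathcal L'$ of size $\mathsf S$. Given $m'$, $i$ and distinct values $y_1,y_2$ of $y$, let $A'$ consist of the $l\in A$ with $y(f_i(m,l))=y_1$ and $y(f_i(m',l))=y_2$. Let $\varrho_1,\varrho_2$ be Eve's states for these two values. The linear map

$$O\mapsto\frac{\operatorname{Tr}(T-y_2\mathbf 1)O}{y_1-y_2}\,\varrho_1$$

fixes $\varrho_1$ and annihilates $\varrho_2$. Applied to the $i$th tensor factor, it increases the trace norm by a factor of at most $1/g$. For $l\in A'$, it sends $W_{f(m,l)}-W_{f(m',l)}$ to $W_{f(m,l)}$. Using the contraction principle to enlarge $A'$ to $A$, we get

$$\mathrm E_\xi\Big\|\sum_{l\in A'}\xi_lW_{f(m,l)}\Big\|_1\le\frac1g\,\mathrm E_\xi\Big\|\sum_{l\in A}\xi_l(W_{f(m,l)}-W_{f(m',l)})\Big\|_1.$$

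Sum over $(y_1,y_2)$ and average over $(i,m')$. By the triangle inequality, the resulting left side is at least $\mathrm E_\xi\|\sum_{l\in A}\xi_l\pi_{m,l}W_{f(m,l)}\|_1$. By (17) and the contraction principle, this is at least $\mu\,\mathrm E_\xi\|\sum_{l\in A}\xi_lW_{f(m,l)}\|_1$.

Let $\phi(j)$ be the mean of $\|\sum_{l\in A}\xi_lW_{f(m,l)}\|_1$ over $m$, the signs, and a uniform $j$-subset $A$ of $\mathcal L'$. Averaging over $m$, and applying (16) to the sets of positive and negative signs, we obtain

$$\phi(\mathsf S)\le\frac{6|\mathcal X|^2}{g\mu}\,\mathsf S\delta. \tag{19}$$

It remains to pass to sampling with replacement. The trace class has cotype two [22]. That is, there is an absolute constant $c_2$ such that

$$\Big(\sum_i\|O_i\|_1^2\Big)^{1/2}\le c_2\,\mathrm E\Big\|\sum_i\xi_iO_i\Big\|_1$$

for all matrices $O_i$. For $1\le j\le\mathsf S$, a uniform $\mathsf S$-subset contains $\lfloor\mathsf S/j\rfloor\ge\mathsf S/(2j)$ disjoint uniform $j$-subsets. Applying the cotype inequality to their signed sums gives $\phi(j)\le c_2\sqrt{2j/\mathsf S}\,\phi(\mathsf S)$.

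Now draw $\mathsf S$ independent uniform elements of $\mathcal L'$, and let $A_k$ be the set of elements drawn at least $k$ times. Given its size, $A_k$ is uniform. Also $\mathrm E|A_k|\le\binom{\mathsf S}k|\mathcal L'|^{1-k}\le\mathsf S/k!$. Symmetrization, the triangle inequality and Jensen's inequality give

$$\mathsf S\operatorname{cov}(\Gamma)\le2\sum_{k\ge1}\mathrm E\,\phi(|A_k|)\le2\sqrt2\,c_2\,\phi(\mathsf S)\sum_{k\ge1}(k!)^{-1/2}.$$

With (19), this bounds $\operatorname{cov}(\Gamma)$ by a constant times $\delta$.

Steps 2–4 bound all three terms of $G(\epsilon)$, so $d^*(\epsilon)\ge cG(\epsilon)$. Pinsker's inequality $I\ge d_1^2/2$ gives the bound on $I^*(\epsilon)$.

*Step 5: two messages.* By (17), there are $i,m,m'$ with $\mathrm E_l|y(f_i(m,l))-y(f_i(m',l))|\ge g\mu$. Define the seminorm $N$ with this fixed pair of messages, and let $\delta'$ be its maximum on $\mathcal P$. Then (16) holds with $\delta'$. Splitting $\mathcal L'$ by sign, as in Step 3, gives $6\delta'\ge g\mu$. ∎

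Theorems 2 and 3 together determine the order of the optimal leakage at low message rates. In the rest of the paper, $R>0$, $\mathsf S_n=\lceil e^{nR}\rceil$, $\mathsf L_n\ge3\mathsf S_n$ and $\Delta_n=\log(\mathsf L_n/\mathsf S_n)$.

**Corollary 2.** *Let $R_M>C_0$, $0<\epsilon<1-C_0/R_M$ and $\Delta_n\le\mathsf M_n$. Let $P_{VX}$ and $R_K>0$ satisfy $R_M+R_K<I(V;B)$.*

1. *If $R_M<\min\{e_I^V(R_K),e_I^X(R)\}$, then $I^*(\epsilon)=\Theta(\Delta_n/\mathsf M_n)$.*
2. *If $R_M/2<\min\{e_d^V(R_K),e_d^X(R)\}$, then $d^*(\epsilon)=\Theta(\sqrt{\Delta_n/\mathsf M_n})$.*

**Proof.** Every $P\in\mathcal P$ has $H_{1+s}(P)\ge nR$ and $\Delta(P)\le\Delta_n$. In Theorem 2 the error tends to zero, and the term containing $\theta$ dominates the relevant leakage bound. Theorem 3 gives the lower bounds for large $n$. ∎

They also describe the achievable rates. Call $R_M$ *achievable* if the error and the mutual information can tend to zero uniformly on $\mathcal P$. Put

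$$C(R)=\sup_{k\ge1}\frac1k\sup\big\{I(V;B^k)-I(V;E^k):P_{VX^k}\text{ with }I(X^k;E^k)<kR\big\}.$$

This is a regularized quantum form of the capacity with limited randomness in [9], [10].

**Corollary 3.** *Suppose $\frac1n\log\Delta_n\to\lambda$. Every $R_M$ with $\lambda<R_M<C(R)$ is achievable. No $R_M>C(R)$ is achievable, and neither is any $R_M$ with $C_0<R_M<\lambda$.*

**Proof.** For the first claim, apply Theorem 2 to blocks of $k$ letters as in Corollary 1, and fill any remaining positions with a fixed letter. Here $\theta(P)\to0$ because $R_M>\lambda$.

For the second claim, let $P$ be uniform on $\mathsf S_n$ points. An achieving sequence has

$$I(X^n;E^n)\le I(M;E^n)+\log\mathsf S_n<(n+1)R$$

for large $n$. Append one fixed letter and take $V=M$. Fano's inequality then gives $(n+1)C(R)\ge nR_M-o(n)$. The last claim follows from Theorem 3. ∎

The second claim was proved using a single uniform distribution. So when $\lambda=0$, ignorance of the distribution costs no capacity.

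## VI. Application to the dephasing channel

Consider a qubit channel with phase error distribution $q=(1-p,p)$, where $0<p<1/2$. Alice sends $|x\rangle$ with $x\in\{0,1\}$, and Bob receives it unchanged. Eve holds the environment, in the state $\sqrt{1-p}\,|0\rangle+(-1)^x\sqrt p\,|1\rangle$. Her two states are distinct, so $C_0=0$.

For uniform $V=X$, Eve's average state is $\operatorname{diag}(q)$, and

$$Q_s(W_x\|\operatorname{diag}(q))=\Big(\sum_zq(z)^{1/(1+s)}\Big)^{1+s}.$$

Hence

$$e_I^X(R)=\sup_{0<s\le1}s\big(R-H_{1/(1+s)}(q)\big).$$

Suppose $0<R_M<e_I^X(\min\{R,\log2-R_M\})$. If $R>H(q)$, this holds for all sufficiently small $R_M>0$. Choose $R_K$ slightly below $\log2-R_M$. For each fixed $\epsilon\in(0,1)$ and $\log3\le\Delta_n\le\mathsf M_n$, Corollary 2 gives

$$I^*(\epsilon)=\Theta(\Delta_ne^{-nR_M}).$$

The optimum here is over all encoders with these two input states and all decoders.

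## VII. Conclusion

For a uniform message independent of the auxiliary random number, the wiretap code need not depend on the distribution of that number. The cost is one additive term. For memoryless channels above the rate $C_0$, this term has the optimal order, and independent sampling from an ideal encoder is optimal in trace norm up to constants.

Our encoders are obtained by random selection, and we have not optimized the numerical constants. The quantity $G$ is a multi-letter expression. We leave open efficient constructions with the same bounds, and the case in which Eve holds quantum side information about the random number.

## Appendix A. Proof of Lemma 1

For a weight $w$, put

$$S_k(w)=\sum_{l:w_l>0}\big[\zeta_k(h_l(w),F_l)-2\log(\mathsf Lw_l)\big].$$

Integrating out the $F_l$ in reverse order gives $\mathrm Ee^{S_k(w)}\le\prod_{l:w_l>0}(\mathsf Lw_l)^{-2}$. Let $\mathcal W_j$ be the set of weights whose nonzero entries are at least $2^{-j}$. Then

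$$\mathrm E\sum_{w\in\mathcal W_j}e^{S_k(w)}\le\Big(1+\sum_{i=0}^j\frac{4^i}{\mathsf L^2}\Big)^{\mathsf L}\le\exp\frac{4^{j+1}}{3\mathsf L}.$$

By Markov's inequality, except with probability $2^{-2j-3}$, all $w\in\mathcal W_j$ satisfy

$$S_k(w)\le z_j:=\frac{4^{j+1}}{3\mathsf L}+(2j+3)\log2.$$

Summed over $0\le k\le j\le J$, the failure probabilities total at most $\sum_{j\ge0}(j+1)2^{-2j-3}=2/9$. Assume that none of these failures occurs.

Let $\max_lw_l\le2^{-k}$, and obtain $w^{[j]}\in\mathcal W_j$ by setting the entries below $2^{-j}$ to zero. This does not change the histories of the remaining entries, because the order is by decreasing weight. For $j<k$ we have $w^{[j]}=0$. Thus $S_k(w^{[j]})\le z_j$ for all $j$.

Put $p_j=2^{-j-1}$ for $j<J$, and $p_J=2^{-J}$. Then

$$\sum_{j\ge i}p_j=2^{-i},\qquad\sum_jjp_j\le1,\qquad\sum_j4^jp_j\le3\mathsf L.$$

It follows that

$$\sum_{l:w_l>0}w_l\big[\zeta_k(h_l(w),F_l)-2\log(\mathsf Lw_l)\big]=\sum_jp_jS_k(w^{[j]})\le4+5\log2.$$

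If $\max_lP(l)\le2^{-k}$, every rounding $w$ of $P$ has $\max_lw_l\le2^{-k}$. Since $-P(l)\log(\mathsf LP(l))\le1/(e\mathsf L)$,

$$\mathrm E_w\sum_lw_l\log(\mathsf Lw_l)=\sum_lP(l)\log(\mathsf Lu_l)\le\log2+\sum_lP(l)\big[\log(\mathsf LP(l))\big]_+\le\Delta(P)+\log2+\frac1e.$$

Finally, $4+7\log2+2/e<10$, which proves (5). ∎

## Appendix B. Proof of Lemma 2

By the non-negativity of relative entropy,

$$\Phi(A)=\max_\tau\operatorname{Tr}(\sigma+A)(\log\tau-\log\sigma),$$

where $\tau$ runs over positive definite states. This proves convexity. It also gives

$$\Phi(A+A')\le\Phi(A)+\operatorname{Tr}A'(\log\tau_{A+A'}-\log\sigma).$$

Dropping a non-positive normalization term and using (2), we have

$$\operatorname{Tr}A'(\log\tau_{A+A'}-\log\tau_A)\le\operatorname{Tr}A'\big(\log(\sigma+A+A')-\log(\sigma+A)\big)\le\frac1sQ_s(A'\|\sigma+A).$$

Monotonicity of $Q_s$ in its second argument now gives (6).

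For (7) we use the second derivative of relative entropy, as in [23]. Let $\varphi(x)=D((1-x)\sigma+x\rho\|\sigma)$. Then $\varphi(0)=\varphi'(0)=0$, and for $0\le x<1$,

$$\psi(x):=(1-x)\varphi''(x)=\int_0^\infty\operatorname{Tr}\Big[(\rho-\sigma)\Big(\sigma+\frac x{1-x}\rho+r\mathbf 1\Big)^{-1}\Big]^2dr.$$

The inverse decreases with $x$, and $\operatorname{Tr}(HOHO)$ increases with $O\ge0$ for Hermitian $H$. So $\psi$ is non-increasing. The function $[\frac12-x]_+/(1-x)$ is also non-increasing. Taylor's formula and Chebyshev's integral inequality give

$$\varphi(\tfrac12)=\int_0^1\frac{[\frac12-x]_+}{1-x}\,\psi(x)\,dx\ge\frac{1-\log2}2\int_0^1\psi(x)\,dx=\frac{1-\log2}2\,\varphi(1).$$

Since $\Phi(\rho)=2\varphi(\frac12)$ and $1-\log2>1/4$, this proves (7).

Inequality (8) is the Legendre dual of data processing; compare [24]. Put $z(x)=\operatorname{Tr}W_x(\log\tau_A-\log(W\circ P_X))$, and let $P'(x)$ be proportional to $P_X(x)e^{z(x)}$. Then

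$$\log\sum_xP_X(x)e^{z(x)}=\sum_xP'(x)z(x)-D(P'\|P_X)\le\sum_xP'(x)z(x)-D(W\circ P'\|W\circ P_X).$$

The right side equals $-D(W\circ P'\|\tau_A)\le0$. ∎

## Appendix C. Proof of Lemma 3

The quadratic penalty in $\Psi$ is the one associated with the measured collision divergence, which is used for privacy amplification in [25].

The function $\Psi$ is a maximum of affine functions, so it is convex, and clearly $\Psi(0)=0$. The choice $T=\operatorname{sgn}A$ gives $\|A\|_1\le\Psi(A)+\eta$.

Let $T=T_A+O$ be feasible. The derivative of the objective at $T_A$ in the direction $O$ is non-positive, so

$$\operatorname{Tr}AT-\eta\operatorname{Tr}\omega T^2\le\Psi(A)-\eta\operatorname{Tr}\omega O^2.$$

With $A'=w(\rho-\rho')$, it follows that

$$\Psi(A+A')\le\Psi(A)+\operatorname{Tr}A'T_A+\max_{-2\mathbf 1\le O\le2\mathbf 1}\{\operatorname{Tr}A'O-\eta\operatorname{Tr}\omega O^2\}.$$

Fix $O$, with eigenvalues $o_i$. Let $a_i,\omega_i,\rho_i,\rho_i'$ be the diagonal entries of $A',\omega,\rho,\rho'$ in an eigenbasis of $O$. Then

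$$a_io_i-\eta\omega_io_i^2\le\min\Big\{2|a_i|,\frac{a_i^2}{4\eta\omega_i}\Big\}\le\frac{2|a_i|^{1+t}}{(\eta\omega_i)^t}\le2\eta^{-t}w^{1+t}\,\frac{\rho_i^{1+t}+(\rho_i')^{1+t}}{\omega_i^t}.$$

Summing over $i$ and using the monotonicity of $Q_t$ under measurements proves (9). ∎
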